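# How Far Is a Cascade from Submodular? Constant-Gap PSPACE-Completeness for Cascades Given by Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for coupon allocation beyond submodularity depend on the relative error $\epsilon$ between the cascade and its closest submodular function. We ask whether this error can be estimated, or a close submodular function found. We study one-round cascades on $n$ users whose monotone activation functions are given by circuits. For an absolute constant $\epsilon_0>0$, we prove that distinguishing $\epsilon=O(1/\log n)$ from $\epsilon\ge\epsilon_0$ is PSPACE-complete, although deciding $\epsilon=0$ is in coNP. Hence, unless $\mathrm{PSPACE}=\Sigma_2^p$, some cascades have vanishing error and yet stay at constant distance from every submodular function with a polynomial-size circuit. Unconditionally, we construct cascades with $\epsilon\ge\epsilon_0$ whose values on any $2^{n^{1/3}}$ seed sets match a monotone submodular function up to error $O(1/\log n)$. Finally, on instances where $\epsilon$ is polynomially small, approximating it within a factor $n^{1-\delta}$ is PSPACE-hard for every fixed $\delta>0$.

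## 1 Introduction

A company that hands out coupons in a social network wants the recipients to start a large cascade. The standard algorithms for choosing the recipients need the expected cascade $\gamma$ to be submodular. Tang [2018] relaxes this to the existence of a submodular $q$ with $(1-\epsilon)q\le\gamma\le(1+\epsilon)q$. For $n$ users, the approximation ratio stated there is

$$\beta(\epsilon)=\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{1-e^{-1-2\epsilon n/(1+\epsilon)}}{1+(2n+1)\epsilon}.$$

The function $q$ appears only in the analysis. Suppose that we know the propagation model and can evaluate $\gamma$ exactly. We would like to estimate $\epsilon$, to learn what the guarantee is worth. We would also like to construct $q$, or a somewhat worse substitute, because every algorithm for submodular functions would then apply to $\gamma$ with a small loss.

In this paper, we show that both tasks are much harder than checking exact submodularity. Our contributions concern one-round cascades with activation functions given by circuits.

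(1) Distinguishing error $O(1/\log n)$ from error at least an absolute constant is PSPACE-complete (Theorem 2). It follows that telling $\beta=1-1/e-o(1)$ from $\beta=o(1)$ is PSPACE-hard. Also, unless $\mathrm{PSPACE}=\Sigma_2^p$, a close submodular substitute with a small circuit need not exist (Corollary 2).

(2) Approximate submodularity has no local characterization. A cascade can be at constant distance from submodularity while any $2^{n^{1/3}}$ of its values are consistent with error $O(1/\log n)$ (Theorem 1). This rules out query-efficient deterministic black-box repair, with no complexity assumption (Corollary 1).

(3) When polynomially small errors are allowed, approximating $\epsilon$ within $n^{1-\delta}$ is PSPACE-hard (Theorem 3).

Our activation functions depend on many users. The results are about recognizing and repairing a cascade, and we do not claim that our instances are hard to maximize. Table 1 collects the main notation.

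**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $\epsilon(f)$ | distance from $f$ to submodularity |
| $\Omega$, $P$ | a tree of positions, and a predictor for it |
| $\bar v$, $C_v$ | the sibling and the codeword of position $v$ |
| $W^-$, $W^+$ | the halves of a window $W$, each of length $\Lambda$ |
| $R$ | the number of window lengths |
| $f$, $h_P$ | the visible function, and a submodular function built from $P$ |

## 2 Related Work

Kempe et al. [2003] introduced the general threshold model, and Mossel and Roch [2010] proved that submodular activation functions give submodular cascades. Horel and Singer [2016] studied maximization under the error model used here. Replacing a cascade by submodular bounds is the idea behind the sandwich method of Lu et al. [2015].

Exact submodularity is coNP-complete to recognize for polynomials of degree four [Gallo and Simeone, 1989]. For additive error, *modularity* has a local characterization: a function that nearly satisfies every four-set identity is close to a modular function, up to a constant factor [Kalton and Roberts, 1983; Feige et al., 2017]. Chierichetti et al. [2022] showed that the four-set inequalities of submodularity lose a factor that grows with $n$.

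Seshadhri and Vondrák [2014] gave minimal obstructions to exact submodular extension that have exponential size. Theorem 1 can be viewed as a version of this phenomenon with a constant relative gap. Bhaskar and Kumar [2018] studied exact and approximate extension of partial tables, and Palit and Yoshida [2026] studied testing in Hamming distance. Our input is a total function, so it must reveal the values of a nearby submodular function, up to a small error, on *every* set. This is the main obstacle in our reduction. We know of no earlier hardness result beyond the polynomial hierarchy for this problem.

We borrow arithmetization and the merging of claims along a curve from interactive proofs [Lund et al., 1992; Shamir, 1992; Shen, 1992]. Our protocol analysis follows the round-by-round view of Canetti et al. [2019] and uses the halving algorithm [Littlestone, 1988]. Condon et al. [1997] derived PSPACE-hardness of approximation from such games for other problems. Dobzinski and Vondrák [2012] used error-correcting codes to build explicit hard submodular instances.

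## 3 Preliminaries

### 3.1 Distance to Submodularity

For distinct $e,e'\notin S$, a *second difference* of $q$ is

$$q(S+e+e')-q(S+e)-q(S+e')+q(S).$$

The function $q$ is submodular if and only if all its second differences are nonpositive. We say that $q$ *$\epsilon$-fits* $f$ on $S$ if $|f(S)-q(S)|\le\epsilon q(S)$. Let $\epsilon(f)$ be the infimum of all $\epsilon$ for which some submodular function $\epsilon$-fits $f$ on every set.

Our lower bounds on $\epsilon(f)$ hold against all submodular functions, and the fitting functions in our constructions are monotone. So the hardness results also hold if $q$ is required to be monotone. We write $z_+=\max\{z,0\}$.

### 3.2 Propagation Model

Each of $n$ users $v$ has a monotone activation function $\alpha_v$ with values in $[0,1]$ and $\alpha_v(\emptyset)=0$. It is given by a Boolean circuit with rational output. The *one-round cascade* of a seed set $U$ is

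$$\gamma(U)=|U|+\sum_{v\notin U}\alpha_v(U).$$

This is the general threshold model stopped after one round. In our instances, further rounds would change nothing.

### 3.3 Two Standard Tools

**Codes** [Justesen, 1972]. There is a rational constant $r\in(0,1/2]$ with the following property. For each large $k$ there is a code $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^\ell$ with $\ell=\Theta(k)$ and $r\ell\ge2$ that can be encoded, and decoded from $4r\ell$ errors, in polynomial time.

**Arithmetization** [Shen, 1992]. Given a quantified Boolean formula $\Phi$ and a finite field $\mathbb F$, there are polynomials $Q_0,\dots,Q_J:\mathbb F^\nu\to\mathbb F$ of total degree at most $\Delta$, with $J,\nu,\Delta\le\mathrm{poly}(|\Phi|)$, such that:

- $Q_0(0)=1$ if and only if $\Phi$ is true;
- $Q_J$ can be evaluated in polynomial time;
- for $j<J$, the value $Q_j(x)$ can be computed in polynomial time from $x$ and the values of $Q_{j+1}$ at two points, which are themselves efficiently computable from $x$.

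## 4 Problem Statement

Let $C$ and $\epsilon_0\le1$ be positive absolute constants, fixed in Section 5. Let $\theta=\theta(n)\in[1/n,1]$ be rational and computable in time $\mathrm{poly}(n)$. The main case is $\theta=1$. We consider $n$ large enough that $C/\log n\le\epsilon_0/2$.

> **P.Gap($\theta$).** Given a one-round cascade $\gamma$ on $n$ users, distinguish:
>
> (Near) some monotone submodular function $(C\theta/\log n)$-fits $\gamma$ on every set;
>
> (Far) $\epsilon(\gamma)\ge\epsilon_0\theta$.

Call $f:2^N\to\mathbb R$ *regular* if $f(\emptyset)=0$ and all its marginal gains lie in $[1,2]$. To turn $f$ into a cascade, add $|N|$ new users, called followers. Users in $N$ have activation function zero. If the seeds in $N$ form the set $S$, each follower is activated with probability $(f(S)-|S|)/|N|$. With a set $F$ of seeded followers, the cascade is

$$\gamma_f(S\cup F)=|S|+|F|+\Big(1-\frac{|F|}{|N|}\Big)\big(f(S)-|S|\big).$$

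**Lemma 1.** *Let $f$ and $h$ be regular, with $h$ submodular. Then $\epsilon(\gamma_f)\ge\epsilon(f)$, and $\gamma_h$ is monotone submodular. If $|f(S)-h(S)|\le\epsilon|S|$, then $\gamma_h$ $\epsilon$-fits $\gamma_f$ on every set $S\cup F$.*

*Proof.* The restriction of $\gamma_f$ to $N$ is $f$, which gives the first claim. The function $h(S)-|S|$ is monotone submodular with values in $[0,|N|]$, so $\gamma_h$ is monotone. Its second differences are nonpositive for two users of $N$, nonpositive for a user of $N$ and a follower, and zero for two followers. Finally, $|\gamma_f-\gamma_h|\le|f(S)-h(S)|$ and $\gamma_h\ge|S|$ on $S\cup F$. ∎

**Lemma 2.** *P.Gap($\theta$) can be solved in polynomial space.*

*Proof.* Put $\epsilon=\epsilon_0\theta/2$ and $\eta=\epsilon/(4n^2)$. Consider the box of all vectors $q$ with $\gamma(U)/(1+\epsilon)\le q(U)\le\gamma(U)/(1-\epsilon)$. There are at most $n^22^n$ second differences, each in $[-4n,4n]$ on this box.

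Run the multiplicative weights method for linear feasibility [Arora et al., 2012], with one weight per second difference. Each round picks a corner of the box that minimizes the weighted sum of second differences. It then multiplies each weight by $1+\eta' z$, where $z$ is that second difference and $\eta'=\Theta(\eta/n^2)$. If the box contains a submodular function, then after $O(n^3/\eta^2)$ rounds the average iterate $\bar q$ has all second differences at most $\eta$. We accept exactly when $\bar q$ has this property, so we accept Near instances.

If we accept, then $q'(U)=\bar q(U)+\eta|U|(n-|U|)$ is submodular. Since $\bar q\ge1/2$ on nonempty sets, $q'$ fits $\gamma$ with error at most $\epsilon+2\eta n^2<\epsilon_0\theta$. So we reject Far instances.

One coordinate of an iterate is determined by the sign of a combination of $O(n^2)$ weights. Each weight has polynomially many bits and depends on four coordinates of each earlier iterate. Recomputing coordinates recursively therefore uses polynomial space. ∎

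## 5 A Constant Gap

We associate a visible function $f$ with a game tree. If a prover can stay in the tree against every sequence of bits, a greedy argument shows that $f$ is far from submodular. If the bits along paths of the tree can be predicted, the predictor yields a submodular function close to $f$. The predictor may be hard to compute, so $f$ must imitate it using only its input set.

### 5.1 Trees and Predictors

Fix integers $R\ge1$ and $\mu\ge0$ and a power of two $\Lambda_0$. Let $T=2^R\Lambda_0$.

A *position* of depth $t\in\{1,\dots,T\}$ is a sequence $v=(m_1,\sigma_1,\dots,m_t,\sigma_t)$ of messages $m_i\in\{0,1\}^\mu$ and bits $\sigma_i$. Its *sibling* $\bar v$ is obtained by flipping $\sigma_t$. We write $u\preceq v$ if the position $u$ is a prefix of $v$, possibly $v$ itself.

A *tree* $\Omega$ is a set of positions closed under prefixes and siblings. It is *full* if there is a rule for choosing each $m_t$ from $\sigma_1,\dots,\sigma_{t-1}$ that stays in $\Omega$ for all $2^T$ bit sequences.

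A *window* is an interval of depths $W=\{2j\Lambda+1,\dots,2(j+1)\Lambda\}$, where $\Lambda\in\{\Lambda_0,2\Lambda_0,4\Lambda_0,\dots,T/2\}$. Its first and second halves are $W^-$ and $W^+$. Every depth lies in exactly $R$ windows. We write $u\in W^\pm$ when $u\in\Omega$ has its depth in $W^\pm$.

A *predictor* is a set $P\subseteq\Omega$ containing exactly one member of each sibling pair. It *predicts* $u$ if, for every window $W$, at most $\Lambda/R$ prefixes of $u$ in $W^-$ lie outside $P$.

### 5.2 Construction

**Encoding.** Use the code of Section 3.3 with $k=T(\mu+1)$, padding positions with zeros. The ground set $N$ consists of $2T$ disjoint *slots* $N_i$, one for each pair (depth, last bit). Each slot is a copy of $\{1,\dots,\ell\}\times\{0,1\}$. A position $v$ is represented in its slot by

$$C_v=\{(j,\mathrm{Enc}(v)_j):1\le j\le\ell\}.$$

Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is nondecreasing and has a Lipschitz derivative. For $S\subseteq N$, a slot $i$, and a position $v\in\Omega$ of that slot, define

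$$s_i=\frac{|S\cap N_i|}{\ell},\qquad x_i=\chi\Big(\frac{s_i-1}{r}\Big),\qquad y_v=(1-x_i)\,\chi\Big(1-\frac{|C_v\setminus S|}{r\ell}\Big).$$

Thus $x_i$ measures overfilling of the slot, and $y_v$ measures the presence of $v$. Call $v$ *active* in $S$ if $y_v>0$.

If $v$ is active, then $|C_v\setminus S|<r\ell$ and $s_i<1+r$. So $S\cap N_i$ differs from $C_v$ in fewer than $3r\ell$ elements. Now decode the word whose $j$th bit records whether $S$ contains the element $(j,1)$ of slot $i$. The result is the only position of that slot that can be active in $S$, or in any set obtained by adding at most two elements to $S$. Since a slot with an active position has $s_i>1/2$,

$$\sum_v y_v\le 2|S|/\ell.\tag{1}$$

**Window scores.** Fix a window $W$, and let $Y^\pm=\sum_{u\in W^\pm}y_u\le2\Lambda$. For $w\in W^-$, define

$$a_w=\frac12\sum_{u\in W^-,\,u\preceq w}y_u,\qquad d_w=\sum_{u\in W^+,\,w\preceq u}y_u,\qquad b_w=Y^+-d_w-d_{\bar w}.$$

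All three are linear in $y$ with coefficients in $[0,1]$. Put

$$z_w^P=\mathbf 1[w\in P]\,(a_w-b_w)_+,\qquad z_w=\min\{d_w,\,(a_w-b_w)_+\}.$$

The second quantity imitates the first by treating the descendants of $w$ as evidence that $w\in P$. Define

$$\Psi_W=\frac1{\Lambda^2}\sum_{w\in W^-}y_w\big(2a_wb_w+z_w^2\big),\qquad E_W=\frac1\Lambda\Big(\sum_i x_i\Big)\Big(\sum_i s_i\Big),$$

where the sums in $E_W$ run over slots with depth in $W$. Define $\Psi_W^P$ like $\Psi_W$, with $z_w^P$ in place of $z_w$.

**The two functions.** For positive rationals $c,c_1,c_2$, let

$$f(S)=\frac32|S|-c\ell\Big[c_2\sum_i s_i^2+\frac1R\sum_W\big(\Psi_W+c_1E_W\big)\Big].\tag{2}$$

Define $h_P$ by the same formula with $\Psi_W^P$ in place of $\Psi_W$. Decoding finds all active positions. So $f$ is computable in polynomial time whenever membership in $\Omega$ is.

### 5.3 Analysis

**Lemma 3.** *There are absolute constants $c_1,c_2$ and $c_0\le1$ such that, for every tree, every predictor $P$ and every $0<c\le c_0$, both $f$ and $h_P$ are regular, and $h_P$ is submodular.*

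*Proof.* View the scores as functions on the convex set of vectors $y\ge0$ with total at most $1$ in each slot. On this set, $a_w,b_w,d_w$ and $Y^-$ are at most $2\Lambda$. So $\Psi_W$ and $\Psi_W^P$ are $O(1)$-Lipschitz in the $\ell_1$ norm.

Write $\Psi_W^P=\Lambda^{-2}\sum_w y_w\varphi_w(a_w,b_w)$. If $w\notin P$, then $\varphi_w(a,b)=2ab$, with gradient $(2b,2a)$. If $w\in P$, then $\varphi_w(a,b)=2ab+(a-b)_+^2$, with gradient

$$(2\max\{a,b\},\ 2\min\{a,b\}).$$

In both cases the gradient is nonnegative, nondecreasing and Lipschitz. By the product rule, every partial derivative of $\Psi_W^P$ is nondecreasing in every coordinate and is $O(1/\Lambda)$-Lipschitz in $\ell_1$.

We show that the bracket in (2), taken with $\Psi_W^P$, has nonnegative second differences. Let $e,e'$ be the two added elements.

*Different slots.* Only windows containing both slots contribute. Adding $e$ raises $x_i$ by some $\xi\ge0$. It changes at most one coordinate $y_v$, by an amount $\eta$ with $\eta\ge-\xi$ and $|\eta|=O(1/\ell)$. Define $\xi',\eta'$ in the same way for $e'$.

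If $\eta\eta'\ge0$, the second difference of $\Psi_W^P$ is nonnegative, because its partial derivatives are nondecreasing. Otherwise one of $\eta,\eta'$ is negative, and the second difference is at least

$$-O\Big(\frac{|\eta\eta'|}{\Lambda}\Big)\ge-O\Big(\frac{\xi+\xi'}{\Lambda\ell}\Big).$$

The second difference of $E_W$ is exactly $(\xi+\xi')/(\Lambda\ell)$. A large absolute $c_1$ makes the sum nonnegative.

*The same slot.* Across the four sets, only $s_i$, $x_i$ and at most one $y_v$ change. They are functions of $|S\cap N_i|/\ell$ and $|C_v\setminus S|/\ell$ with bounded, Lipschitz gradients. The same holds for $\Psi_W^P+c_1E_W$ as a function of $(s_i,x_i,y_v)$, with absolute constants. So its second difference is $O(1/\ell^2)$ in absolute value.

Only $R$ windows contribute, and the second difference of $\sum_i s_i^2$ is $2/\ell^2$. A large absolute $c_2$ makes the total nonnegative. Hence $h_P$ is submodular.

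For both $f$ and $h_P$, the bracket vanishes at $\emptyset$ and changes by $O(1/\ell)$ when one element is added. A small absolute $c_0$ therefore gives regularity. ∎

**Lemma 4.** *If $P$ predicts every position active in $S$, then $|f(S)-h_P(S)|\le16c|S|/R$.*

*Proof.* Fix a window. For $w\in W^-$, let $w^*$ be the member of $\{w,\bar w\}$ outside $P$. If $w\notin P$, then $|z_w-z_w^P|\le d_w$. If $w\in P$, then

$$|z_w-z_w^P|=(a_w-b_w-d_w)_+=(a_w-Y^++d_{\bar w})_+.$$

Since $a_w\le Y^-/2$, in both cases

$$|z_w-z_w^P|\le(Y^-/2-Y^+)_++d_{w^*},\qquad z_w+z_w^P\le Y^-.$$

Every active $u\in W^+$ has at most $\Lambda/R$ prefixes in $W^-$ outside $P$. Therefore

$$\sum_{w\in W^-}y_wd_{w^*}\le2\sum_{w\in W^-\setminus P}d_w\le\frac{2\Lambda Y^+}{R}.$$

Using $Y^-\le2\Lambda$ and $Y^-(Y^-/2-Y^+)_+\le(Y^--Y^+)^2/2$, we obtain

$$|\Psi_W-\Psi_W^P|\le\frac{Y^-}{\Lambda^2}\Big[Y^-\Big(\frac{Y^-}2-Y^+\Big)_++\frac{2\Lambda Y^+}R\Big]\le\frac{(Y^--Y^+)^2}{\Lambda}+\frac{4Y^+}{R}.\tag{3}$$

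Let $Y=\sum_v y_v$. Summed over all windows, the last term of (3) is at most $4Y$. For the other term, use the identity

$$\frac{(Y^--Y^+)^2}{2\Lambda}=\frac{(Y^-)^2}{\Lambda}+\frac{(Y^+)^2}{\Lambda}-\frac{(Y^-+Y^+)^2}{2\Lambda}.$$

The right side telescopes over the windows. Its sum is at most $\sum_I Y(I)^2/\Lambda_0$, where $I$ ranges over the halves of the shortest windows and $Y(I)\le2\Lambda_0$ is the total of $y$ on $I$. This is at most $2Y$.

So (3) sums to at most $8Y$, however large $R$ is. By (1) and (2), $|f(S)-h_P(S)|\le8c\ell Y/R\le16c|S|/R$. ∎

**Lemma 5.** *If $\Omega$ is full, then $\epsilon(f)\ge c/192$.*

*Proof.* Let a submodular $q$ $\epsilon$-fit $f$ everywhere, with $\epsilon<1$. Then $q(\emptyset)=0$.

Start from $A_0=B_0=\emptyset$ and follow the rule that makes $\Omega$ full. At depth $t$ it offers two siblings. Let $v_t$ be the one whose codeword has the larger marginal $q$-value over $A_{t-1}$, and set

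$$A_t=A_{t-1}\cup C_{v_t},\qquad B_t=B_{t-1}\cup C_{v_t}\cup C_{\bar v_t}.$$

The two codewords lie in distinct unused slots, and $A_{t-1}\subseteq B_{t-1}$. So submodularity gives $q(B_t)-q(B_{t-1})\le2(q(A_t)-q(A_{t-1}))$. With $A=A_T$ and $B=B_T$, we get $q(B)\le2q(A)$. Hence $f(B)/(1+\epsilon)\le2f(A)/(1-\epsilon)$, that is,

$$\epsilon\ge\frac{f(B)-2f(A)}{f(B)+2f(A)}.\tag{4}$$

By regularity, the denominator is at most $8T\ell$.

On both sets, every $x_i$ is zero and $y$ is the indicator of the positions used. The terms $|S|$ and $\sum_i s_i^2$ double from $A$ to $B$, and $E_W=0$.

In a window, every used $w\in W^-$ has $b_w=0$. A sibling $w=\bar v_t$ has $d_w=0$, so $z_w=0$. The $j$th path position in $W^-$ has $a_w=j/2$ and $d_w\ge\Lambda$, so $z_w=j/2$. Thus $\Psi_W$ has the same value on $A$ and $B$, namely

$$\frac1{4\Lambda^2}\sum_{j=1}^{\Lambda}j^2\ge\frac\Lambda{12}.$$

There are $T/(2\Lambda)$ windows for each of the $R$ values of $\Lambda$. So the numerator of (4) is at least $c\ell T/24$. ∎

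We fix $\epsilon_0=c_0/192$, and take $C$ large enough for the next two theorems.

### 5.4 No Local Characterization

**Theorem 1.** *For infinitely many $n$ there is a one-round cascade $\gamma$ on $n$ users, constructible in time $\mathrm{poly}(n)$, such that:*

1. *$\epsilon(\gamma)\ge\epsilon_0$;*
2. *for every family $\mathcal F$ of at most $2^{n^{1/3}}$ seed sets, some monotone submodular function $(C/\log n)$-fits $\gamma$ on all of $\mathcal F$.*

*Proof.* Take $\mu=0$, $\Lambda_0=2^{3R}$ and $c=c_0$, with $R$ large. Let $\Omega$ contain all positions, and let $\gamma=\gamma_f$. Then $T=2^{4R}$ and $n=8T\ell=\Theta(2^{8R})$. The tree is full, so Lemmas 1 and 5 give the first claim.

Let $Z$ be the set of positions active in $U\cap N$ for some $U\in\mathcal F$. Then $|Z|\le2T|\mathcal F|$. From each sibling pair, put into $P$ the member that is a prefix of more elements of $Z$, breaking ties arbitrarily.

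Along the path to any $u\in Z$, each step outside $P$ at least halves the number of elements of $Z$ extending the current prefix. So there are at most $\log_2|Z|=O(2^{8R/3})\le\Lambda_0/R$ such steps. Thus $P$ predicts all of $Z$. Lemmas 1, 3 and 4 give the second claim, since $R=\Omega(\log n)$. ∎

A *repair algorithm* has oracle access to a set function $g$ and returns a value $q(U)$ on input $U$. Whenever some monotone submodular function $(C/\log n)$-fits $g$ everywhere, the resulting $q$ must be submodular and must $(\epsilon_0/2)$-fit $g$ everywhere.

**Corollary 1.** *For infinitely many $n$, every deterministic repair algorithm needs more than $2^{n^{1/3}}/5$ queries for some evaluation.*

*Proof.* Suppose that fewer queries suffice, and run the algorithm on the cascade $\gamma$ of Theorem 1, stopping it at that query bound. Take the four sets of any second difference. Together with the queries made for them, they form a family $\mathcal F$ covered by the theorem.

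Let $g$ equal $\gamma$ on $\mathcal F$ and equal the fitting function elsewhere. Then $g$ is a valid input, and the four runs on $g$ and $\gamma$ coincide. So the four outputs have a nonpositive second difference and $(\epsilon_0/2)$-fit $\gamma$. This holds for every second difference, which contradicts $\epsilon(\gamma)\ge\epsilon_0$. ∎

### 5.5 The Reduction

In the usual interactive proof for PSPACE, one lucky challenge rescues a cheating prover. We need a game in which a cheater must be lucky in almost every round. We obtain it by never discarding a claim.

**Lemma 6.** *Given a sufficiently long quantified Boolean formula $\Phi$, set $R=\lceil\log_2|\Phi|\rceil$. In polynomial time one can construct parameters $T,\mu\le\mathrm{poly}(|\Phi|)$ and a circuit deciding a tree $\Omega$ such that:*

1. *if $\Phi$ is true, then $\Omega$ is full;*
2. *if $\Phi$ is false, then a single predictor predicts every position of $\Omega$.*

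*Proof.* Let $\kappa=2^R$, and arithmetize $\Phi$ over the field $\mathbb F$ with $2^\kappa$ elements. This field can be constructed in time $\mathrm{poly}(\kappa)$ [Shoup, 1990]. Let $\Lambda_0$ be the least power of two that is at least $2R(J+1)\kappa$, and let $T=2^R\Lambda_0$. For long formulas,

$$\log_2(2T\Delta)=O(R)\le\kappa/(2R).\tag{5}$$

A *claim of level $j$* is an assertion "$Q_j(x)=y$". We keep a list of claims, initially containing only "$Q_0(0)=1$". The game has $T/\kappa$ rounds, each with three steps.

*Step 1.* For each $j<J$, collect the points at which $Q_{j+1}$ is needed to check all listed claims of level $j$. There are at most $2T$ of them. Interpolate a curve $\Gamma_j:\mathbb F\to\mathbb F^\nu$ of degree less than $2T$ through these points, at fixed parameter values. Use the zero curve if there are none.

*Step 2.* The prover sends univariate polynomials $g_0,\dots,g_{J-1}$ of degree less than $2T\Delta$. This message is *legal* if all listed claims of level $J$ are true and, for each $j<J$, using $g_j$ in place of $Q_{j+1}\circ\Gamma_j$ confirms all listed claims of level $j$.

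*Step 3.* A challenge $\rho\in\mathbb F$ is revealed, one bit at a time. For each $j<J$, the claim "$Q_{j+1}(\Gamma_j(\rho))=g_j(\rho)$" is added to the list.

A round occupies $\kappa$ consecutive depths. Its first message carries the polynomials, its other messages are ignored, and its bits spell $\rho$. Let $\Omega$ consist of the positions in which every started round has a legal message. This set is decidable in polynomial time and is closed under prefixes and siblings.

If $\Phi$ is true, sending $g_j=Q_{j+1}\circ\Gamma_j$ keeps every claim true and every message legal. So $\Omega$ is full.

Suppose that $\Phi$ is false. The list always contains a false claim. Let $j^*$ be the largest level of one. It never decreases, because no claim is removed.

In a round with a legal message, we have $j^*<J$ and $g_{j^*}\ne Q_{j^*+1}\circ\Gamma_{j^*}$. These two polynomials agree on a set $Z$ of fewer than $2T\Delta$ challenges, and any challenge outside $Z$ increases $j^*$. So along any position of $\Omega$, at most $J$ completed rounds have their challenge outside their set $Z$.

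Define $P$ by predicting each bit of a challenge by majority among the elements of $Z$ that agree with its earlier bits, breaking ties arbitrarily. If $\rho\in Z$, this makes at most $\log_2(2T\Delta)$ mistakes in the round. Each other round, including a possibly unfinished last round, has at most $\kappa$ mistakes.

A half-window of length $\Lambda$ consists of $\Lambda/\kappa$ whole rounds. By (5) and the choice of $\Lambda_0$, the number of mistakes in it is at most

$$\frac\Lambda\kappa\log_2(2T\Delta)+(J+1)\kappa\le\frac\Lambda R.$$

Hence $P$ predicts every position of $\Omega$. ∎

**Theorem 2.** *For every $\theta$ as in Section 4, P.Gap($\theta$) is PSPACE-complete. In particular, for one-round cascades given by circuits, distinguishing error at most $C/\log n$ from error at least $\epsilon_0$ is PSPACE-complete.*

*Proof.* Membership is Lemma 2, whose proof does not use monotonicity of the fitting function.

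For hardness, take the tree of Lemma 6, put $n=8T\ell$ and $c=c_0\theta(n)$, and output $\gamma_f$. This takes polynomial time, and $R=\Omega(\log n)$. If $\Phi$ is true, Lemmas 1 and 5 give $\epsilon(\gamma_f)\ge\epsilon_0\theta$. If $\Phi$ is false, Lemmas 1, 3 and 4 show that the monotone submodular function $\gamma_{h_P}$ fits $\gamma_f$ everywhere with error $16c/R\le C\theta/\log n$. ∎

**Corollary 2.** *For one-round cascades given by circuits:*

1. *it is PSPACE-hard to distinguish $\beta(\epsilon(\gamma))=1-1/e-o(1)$ from $\beta(\epsilon(\gamma))=o(1)$;*
2. *unless $\mathrm{PSPACE}=\Sigma_2^p$, for every polynomial $p$ there are infinitely many $\gamma$ with $\epsilon(\gamma)\le C/\log n$ such that no submodular function with a circuit of size $p(|\gamma|)$ $(\epsilon_0/2)$-fits $\gamma$ everywhere. Here $|\gamma|$ is the description length.*

*Proof.* For the first claim, take $\theta=\lceil\sqrt{\log n}\rceil/n$. Then $n\epsilon(\gamma)$ tends to zero on Near instances and to infinity on Far instances.

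If the second claim fails, we can solve P.Gap(1) on all large instances as follows. Guess a circuit, and check universally its second differences and its fit to $\gamma$. This puts PSPACE in $\Sigma_2^p$. ∎

## 6 Extension: An Almost Linear Factor

The two errors in Theorem 2 differ by a factor of order $\log n$. For polynomially small errors, a different construction gives a much larger factor.

**Theorem 3.** *For every fixed $\delta\in(0,1)$, it is PSPACE-hard to approximate $\epsilon(\gamma)$ within a factor $n^{1-\delta}$ for one-round cascades given by circuits.*

We use an ordinary public-coin proof for $\Phi$ [Shamir, 1992]. It has $T=\mathrm{poly}(|\Phi|)$ steps, each consisting of a message $m_t$ followed by a fair sign $\sigma_t$. It has perfect completeness and soundness error at most $2^{-|\Phi|}$.

A *card* has $T$ rows of $k$ cells, where $k$ is the bit length of a transcript. To *fill* a blank cell, a player writes a bit in it and then receives a fair sign for it. Cells may be filled in any order.

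A complete card *wins* if there is an accepting transcript such that, for each $t$, row $t$ spells $(m_1,\sigma_1,\dots,m_t)$, padded with zeros, and the product of its signs is $\sigma_t$. The *value* of a card is the largest probability with which it can be completed to a winning card.

**Lemma 7.** *If $\Phi$ is false, a blank card has value at most $2^{-|\Phi|}$.*

*Proof.* Let $\mathrm{val}(v)$ be the best acceptance probability after the partial transcript $v$. Let $t$ be the largest index of a completed row, and let $v$ be its content followed by its sign product. Initially $t=0$ and $v$ is empty. Let $j$ be the number of incomplete rows with index below $t$. Define the potential to be $2^{-j}\mathrm{val}(v)$ if all completed rows are well formed and agree with $v$, and zero otherwise.

The potential changes only when a row is completed. At that moment the content of the row is fixed before its sign product, which is uniform, is revealed. A malformed or inconsistent row makes the potential zero permanently.

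Completing a row below $t$ doubles the potential with probability at most $1/2$ and makes it zero otherwise. Completing a row $t'>t$ declares $t'-t-1$ new signs and draws one. Each declared sign at most doubles $\mathrm{val}$ and increases $j$ by one. The messages and the drawn sign do not increase $\mathrm{val}$ in expectation.

So the potential is a nonnegative supermartingale. It starts at no more than $2^{-|\Phi|}$ and equals $1$ on a winning card. ∎

*Proof of Theorem 3.* Take $M$ cards, where $M$ is a large fixed power of $|\Phi|$. We may assume $M\le2^{|\Phi|}$.

*States.* Give each cell four coordinates with values in $\{-1,0,1\}$, indexed by a bit and a *tag* in $\{\pm1\}$. The cell is blank if all four are zero. It is filled if exactly one is nonzero, and that coordinate specifies its bit, tag and sign. A state $x$ is *valid* if every cell is blank or filled, and the filled cells of each card $j$ share one tag $\tau_j$.

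Let $\pi_j$ be the product of all signs of card $j$, with $\pi_j=0$ if the card is incomplete. Set $g_j=1$ if $j=1$ or card $j$ is blank, and $g_j=(1+\tau_j\pi_{j-1})/2$ otherwise. Let $A_i$ indicate that card $i$ is complete and wins, and let $V_i$ be its value. On valid states define

$$F(x)=\sum_{i=1}^M g_1\cdots g_i\,A_i,\qquad H(x)=\sum_{i=1}^M g_1\cdots g_i\,V_i.$$

On invalid states set $F=H=0$. Both functions lie in $[0,M]$, and $F$ is computable in polynomial time.

Replacing a zero coordinate by a fair sign does not increase $H$ in expectation. This is clear if the result is invalid, which does not depend on the sign. Otherwise the move fills a cell of some card $j$ in a valid state. Then $g_j$ does not increase and does not depend on the new sign. The factor $g_{j+1}$ keeps its expectation, and $V_j$ does not increase in expectation. No term of $H$ contains both $g_{j+1}$ and $V_j$, so the claim follows.

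*Set functions.* Represent each coordinate by a pair of elements, and let its value be the number of these elements in $S$, minus one. Then $|N|=8MTk$. Let $K(S)$ count the pairs of elements of $S$ that belong to different coordinates. With $\lambda=1/(6M|N|)$, define

$$f=\tfrac32|S|+\lambda(F-2MK),\qquad h=\tfrac32|S|+\lambda(H-2MK).$$

Both functions are regular. Within one coordinate, the second differences of $H$ are nonpositive by the previous paragraph, and those of $K$ are zero. Across two coordinates, those of $H$ are at most $2M$ and those of $K$ equal $1$. So $h$ is submodular.

*Suppose that $\Phi$ is false.* Complete cards contribute nothing to $H-F$. Blank cards contribute at most $1$ in total, by Lemma 7. After each partly filled card, the next nonblank card $j$ has $\pi_{j-1}=0$, and so $g_j=1/2$. Hence the partly filled cards contribute at most $1+\frac12+\frac14+\dots\le2$.

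Thus $|f-h|\le3\lambda$, and $f=h$ on invalid states. Valid states have $|S|\ge3|N|/8$. By Lemma 1,

$$\epsilon(\gamma_f)\le8\lambda/|N|.$$

*Suppose that $\Phi$ is true.* Let a submodular $q$ $\epsilon$-fit $f$ everywhere, with $\epsilon<1$. By averaging $q$ over all swaps within the pairs, we may assume that it depends only on the state. By submodularity, it does not increase in expectation when a zero coordinate is replaced by a fair sign.

Start at $x=0$ and fill the cards honestly, in order, with tags $\tau_1=1$ and $\tau_j=\pi_{j-1}$. The final state $X$ always has $F(X)=M$. Both $|S|$ and $K$ are affine in each coordinate, so $\mathbb E f(X)=f(0)+\lambda M$. On the other hand, $\mathbb E q(X)\le q(0)$. As in (4),

$$\epsilon\ge\frac{\lambda M}{\mathbb E f(X)+f(0)}\ge\frac{\lambda M}{3|N|}.$$

By Lemma 1, the same bound holds for $\epsilon(\gamma_f)$.

The two bounds differ by a factor $M/24$, and $n=16MTk$. This factor exceeds $n^{1-\delta}$ when $M$ is a sufficiently large power of $|\Phi|$. ∎

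## 7 Conclusion

We studied the assumption behind approximately submodular coupon allocation. For one-round cascades given by circuits, verifying it is PSPACE-complete even with a constant gap, and up to $2^{n^{1/3}}$ evaluations may be unable to refute it. Three questions remain open:

- Can the error $O(1/\log n)$ be made polynomially small while $\epsilon_0$ stays constant?
- Can $\epsilon_0$ be taken close to $1$?
- Does the constant gap persist in networks of bounded degree?
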